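# On the worst-case coverage of model averaging intervals based on information criterion

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Smoothed AIC (S-AIC) estimates are usually reported with the interval of Buckland et al. (1997) or its revision by Burnham and Anderson (2004). Under the fixed parameter setup the limiting coverage of these intervals has no closed form, and their validity has been judged by simulation. In this paper, we study the worst case over all regular problems, with no restriction on the dimension, the information matrix, the focus parameter or the candidate models. At critical value $z$, the worst-case limiting non-coverage has order $z^{-2}$ for the first interval and $z^{-3}$ for the second, up to a factor $\sqrt{\log z}$. So both intervals have a guarantee that is free of the number of models, but neither has the nominal level. With all subsets as candidates, the 95% interval of Buckland et al. can have limiting coverage below 88.3%. Akaike weights are critical: if they are raised to any power above one, the worst-case coverage is zero for every $z$. We also prove that S-AIC is never less efficient than the full model, and that the tail area interval keeps its nominal level on the candidate sets that attain our rates.

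KEY WORDS: Coverage probability; Fixed parameter setup; Log-concavity; Model averaging; Smoothed AIC.

## 1 Introduction

Model averaging is meant to carry the uncertainty about the model into the reported precision. Its most familiar frequentist form is due to Buckland et al. (1997). Each model receives a weight proportional to $\exp(-\mathrm{AIC}/2)$, and the standard error combines the variation within models with the variation between them. Burnham and Anderson (2004) revised the formula for the standard error. In both cases the interval is the averaged estimate plus or minus a normal quantile times the standard error.

Much of the theory uses local misspecification. In that framework Hjort and Claeskens (2003) showed that the interval of Buckland et al. does not have its nominal level. Kabaila et al. (2019) computed its exact coverage for two nested regressions, and Kabaila (2018) bounded from above the minimum coverage of the tail area interval of Turek and Fletcher (2012). The losses found there come from the bias of models that omit a small nonzero coefficient.

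Under fixed parameters this bias vanishes in the limit. Charkhi and Claeskens (2018) treated AIC selection in this setup, and Zhang and Liu (2019) treated nested least squares averaging. The closest work to ours is Wang et al. (2019). They derived the limits of the S-AIC estimator and of its studentized version. They noted that the limiting coverage cannot be calculated directly, and argued from simulation that the studentized limit is nearly normal and the interval valid.

This leaves open whether the interval protects against overfitting when the candidate list is large. It is not clear that it gives any protection, since the usual interval after AIC selection can have coverage arbitrarily close to zero even when every candidate is correct. We know of no earlier coverage guarantee for these intervals that holds for all candidate sets.

In the current paper, we prove such a guarantee and show that its exponent is sharp. Given that a model is drawn from the Akaike weights, the limiting score has an even log-concave distribution. The upper bounds start from this fact and use the theorems of Prékopa (1973) and Brascamp and Lieb (1976). The lower bounds use regression designs whose Akaike weights imitate a spin glass near its critical point. Their ingredients are the random energy model of Derrida (1981) and the log-normal limit of Aizenman et al. (1987). Related limits appear in Johnstone and Onatski (2020) and, with a weak external field, in Dey and Wu (2023). We prove the versions that we need.

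Section 2 defines the estimators and intervals. Section 3 gives the conditions and the main results. Section 4 considers each interval at conventional levels, and Section 5 concludes. The proofs are in Appendix A.

## 2 Model Average Estimators and Their Standard Errors

Let $y_1,\ldots,y_n$ be independent with density $f(y,\theta_0)$, where $\theta=(\beta^T,\gamma^T)^T\in\mathbb R^q$ and $\theta_0$ is fixed. The $m$th of finitely many candidate models estimates $\beta$ and the $\gamma_j$ with $j\in S_m$, and sets the other $\gamma_j$ to zero. It has $k_m$ parameters and maximum likelihood estimator $\hat\theta_m$. Let $\mathcal O$ be the set of models that contain $\theta_0$, assumed nonempty, and let $\mathcal U$ contain the others.

For a scalar focus $\mu(\theta)$, let $\hat\mu_m=\mu(\hat\theta_m)$, with standard error $\hat\sigma_m$ computed under model $m$. With $l_n$ the log likelihood and $\mathrm{AIC}_m=-2l_n(\hat\theta_m)+2k_m$, put
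$$
\hat w_m=\frac{\exp(-\mathrm{AIC}_m/2)}{\sum_l\exp(-\mathrm{AIC}_l/2)},\qquad \hat\mu=\sum_m\hat w_m\hat\mu_m .
$$
The intervals we study are
$$
CI_p(z)=[\hat\mu-z\,\widehat{\mathrm{se}}_p,\ \hat\mu+z\,\widehat{\mathrm{se}}_p],\qquad
\widehat{\mathrm{se}}_p=\Big[\sum_m\hat w_m\{\hat\sigma_m^2+(\hat\mu_m-\hat\mu)^2\}^{p/2}\Big]^{1/p}.
$$
The case $p=1$ is the proposal of Buckland et al. (1997), and $p=2$ is that of Burnham and Anderson (2004). Throughout, $p\in\{1,2\}$. The scaled S-AIC estimator of Wang et al. (2019) is S-AIC on a shorter list, so it is included.

## 3 Worst-case inference after weighting by AIC scores

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Let $\mathcal F$ be the Fisher information at $\theta_0$. Let $P_m$ be the orthogonal projector onto the span of those columns of $\mathcal F^{1/2}$ that correspond to the parameters of model $m$.

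**Condition 1.** $\mathcal F$ is positive definite, and $Z_n=(n\mathcal F)^{-1/2}\dot l_n(\theta_0)\to_d Z\sim N(0,I_q)$. For $m\in\mathcal O$,
$$
(n\mathcal F)^{1/2}(\hat\theta_m-\theta_0)=P_mZ_n+o_p(1),\qquad l_n(\hat\theta_m)-l_n(\theta_0)=\tfrac12|P_mZ_n|^2+o_p(1).
$$

**Condition 2.** For $m\in\mathcal U$, $n^{-1}\{l_n(\hat\theta_m)-l_n(\theta_0)\}$ converges in probability to a negative constant, and $\hat\mu_m$ and $\hat\sigma_m$ are $O_p(1)$.

**Condition 3.** $\mu$ is differentiable at $\theta_0$. With $a=\mathcal F^{-1/2}\dot\mu(\theta_0)$, we have $\sqrt n\,\hat\sigma_m\to_p\sigma_m=|P_ma|$ for $m\in\mathcal O$. At least one of these $\sigma_m$ is positive.

These are the standard likelihood expansions; see Wang et al. (2019) for primitive conditions. From now on, sums over $m$ run over $\mathcal O$. For $x\in\mathbb R^q$ define
$$
W(x)=\sum_m e^{|P_mx|^2/2-k_m},\qquad w_m=\frac{e^{|P_mx|^2/2-k_m}}{W(x)},\qquad X_m=a^TP_mx,
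$$
$$
\bar X=\sum_m w_mX_m,\qquad \mathrm{se}_p=\Big[\sum_m w_m\{\sigma_m^2+(X_m-\bar X)^2\}^{p/2}\Big]^{1/p},\qquad \Lambda_p=\frac{\bar X}{\mathrm{se}_p}.
$$
Inside probabilities and expectations these functions are evaluated at $x=Z$. The first lemma is essentially in Section 4.1 of Wang et al. (2019).

**Lemma 1.** Under Conditions 1–3, $\sqrt n\{\hat\mu-\mu(\theta_0),\ \widehat{\mathrm{se}}_p\}\to_d(\bar X,\mathrm{se}_p)$. For every $z>0$,
$$
P\{\mu(\theta_0)\notin CI_p(z)\}\to P(|\Lambda_p|>z).
$$

*Proof.* See A.1.

The *worst-case non-coverage* is
$$
e_p(z)=\sup P(|\Lambda_p|>z),
$$
where the supremum is over all problems, of any dimension, that satisfy Conditions 1–3.

**Remark 1.** Our examples are specified by linearly independent vectors $v_1,\ldots,v_q$, called regressors, and a vector $a$ in the same Euclidean space. They are realized by linear regression with $N(0,1)$ errors, normal covariates with covariance $(v_i^Tv_j)$, $\theta_0=0$ and $\mu(\theta)=a^T\sum_j\theta_jv_j$. We may then take $Z$ standard normal on that space, and $P_m$ the projector onto the regressors of model $m$.

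One can add an orthogonal core parameter $\beta$ and use the focus $\mu+\varepsilon\beta$. After reparametrization this focus is a coefficient common to all models. Letting $\varepsilon\to0$ shows that our lower bounds on $e_p$ also hold for such coefficients.

We use the familiar reading of Akaike weights as posterior probabilities. Let
$$
\Pi=\sum_m w_m\,N(X_m,\sigma_m^2).
$$
This random distribution has mean $\bar X$, a density $\pi(s)$ on $s\ne0$, and possibly an atom at zero. By Jensen's inequality,
$$
\int|s-\bar X|^p\,d\Pi(s)\le \mathrm{se}_p^p. \tag{1}
$$
The next two lemmas give the upper bounds.

**Lemma 2.** Let $\rho$ be an even positive Borel function, bounded away from zero and infinity. Then $s\mapsto E\{\pi(s)/\int\rho\,d\Pi\}$ is even, and nonincreasing on $(0,\infty)$.

*Proof.* See A.2.

**Lemma 3.** Let $\Omega=\nabla^2\log W$. Let $G$ be odd and locally Lipschitz with $EG^2<\infty$. Suppose $\Gamma\ge0$ and, for almost every $x$, $(h^T\nabla G)^2\le\Gamma\,h^T\Omega h$ for all $h$. Then $EG^2\le E\Gamma$.

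*Proof.* See A.3.

The next two lemmas give the lower bounds. For a positive continuous function $L$ on $[-b,b]$, consider the probability density proportional to $L$ on that interval. Let $\Lambda_p[L]$ be its mean divided by the $p$th root of its $p$th absolute central moment.

**Lemma 4.** Let $x_1,\ldots,x_J$ be vectors of equal length, let $Z$ be standard normal, and put
$$
L(s)=\frac1J\sum_{j=1}^J\exp(s\,x_j^TZ-s^2|x_j|^2/2),\qquad |s|\le b. \tag{2}
$$
Then $e_p(z)\ge P(|\Lambda_p[L]|>z)$ for all $b,z>0$.

*Proof.* See A.4.

**Lemma 5.** Fix $h\ge0$ and $0<b<1$. Write
$$
v(t)=-\tfrac12\log(1-t)+\frac{h^2t^2}{2(1-t)}=\sum_{k\ge1}v_kt^k,\qquad G(s)=\sum_{k\ge1}\sqrt{v_k}\,s^kY_k,
$$
where the $Y_k$ are independent $N(0,1)$. Then $L_\infty(s)=\exp\{G(s)-v(s^2)/2\}$ is a limit in distribution, in $C[-b,b]$, of functions of the form (2).

*Proof.* See A.5.

We can now state the main result.

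**Theorem 1.** For $p\in\{1,2\}$ and all $z\ge2$,
$$
\frac{c}{z^{p+1}\sqrt{\log z}}\ \le\ e_p(z)\ \le\ \frac{C}{z^{p+1}} .
$$
The upper bound holds for all $z>0$. The lower bound holds already in normal linear regression, with candidates consisting of the true model and the models that add one regressor to it.

*Proof.* See A.6.

Thus, for each $\alpha$, one finite critical value gives limiting coverage at least $1-\alpha$ in every regular problem. Up to logarithmic factors, the smallest such value has order $\alpha^{-1/2}$ for $p=1$ and $\alpha^{-1/3}$ for $p=2$. The normal quantile has order $\sqrt{\log(1/\alpha)}$, so no fixed inflation of the standard error repairs either interval at all levels.

The guarantee depends on the factor $1/2$ in the weights. Let $e_{p,\lambda}(z)$ be the worst-case non-coverage when the weights are proportional to $\exp(-\lambda\,\mathrm{AIC}_m/2)$.

**Theorem 2.** If $0<\lambda\le1$, then $e_{p,\lambda}(z)\le C(\sqrt\lambda\,z)^{-p-1}$. If $\lambda>1$, then $e_{p,\lambda}(z)=1$ for every $z>0$.

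*Proof.* See A.7.

Second moments satisfy an inequality with no loss of constant. Let $\sigma_{\rm full}^2=|a|^2$ be the asymptotic variance of the full model estimator. The full model need not be a candidate.

**Theorem 3.** Under Conditions 1–3, $E\bar X=0$ and
$$
\mathrm{var}(\bar X)\ \le\ E(\mathrm{se}_2^2)\ \le\ \sigma^2_{\rm full}.
$$

*Proof.* See A.8.

So, in the limit, the variance estimator of Burnham and Anderson is conservative on average, and S-AIC is at least as efficient as the full model for every focus. Since $\mathrm{se}_1\le\mathrm{se}_2$, neither limiting interval is longer on average than the full model interval with the same $z$.

## 4 Coverage of confidence intervals at conventional levels

The constant $C$ in our proof of Theorem 1 is large. This section gives bounds that are informative at $z=1.96$.

### 4.1 Confidence intervals of Buckland et al. (1997)

**Theorem 4.** For $z\ge1$,
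$$
2\Phi(-z\sqrt{2/\pi})\le e_1(z)\le \cosh^{-2}\{\arcsin(1-1/z)\}.
$$
The lower bound holds for all $z>0$, even if the candidate set is required to consist of all subsets.

*Proof.* See A.9 and A.10.

Hence this interval fails to be asymptotically valid at any nominal level, even at a fixed parameter where every candidate model is correct. The validity suggested by the simulations of Wang et al. (2019) does not extend to all designs.

### 4.2 Confidence intervals of Burnham and Anderson (2004)

**Theorem 5.** For $z>0$, $e_2(z)\le\cosh^{-2}(\arctan z)$. Moreover, $e_2(1.96)>0.06$.

*Proof.* See A.9 and A.10.

Table 1 collects the results for the two intervals.

| Interval | Worst-case coverage at nominal 95% | Order of $e_p(z)$, up to $\sqrt{\log z}$ |
|---|---|---|
| Buckland et al. | between 0.22 and 0.883 | $z^{-2}$ |
| Burnham and Anderson | between 0.64 and 0.94 | $z^{-3}$ |
| Either, with $\lambda>1$ | 0 | 1 |

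Table 1: Limiting behaviour over all regular problems with fixed parameters.

### 4.3 Confidence intervals of Turek and Fletcher (2012)

The tail area interval consists of the $t$ for which
$$
\alpha/2\le\sum_m\hat w_m\Phi\{(\hat\mu_m-t)/\hat\sigma_m\}\le1-\alpha/2,
$$
the sum being over all candidates. It uses the quantiles of $\Pi$ in place of its moments. When $\sigma_m>0$, put $u_m=P_ma/\sigma_m$.

**Theorem 6.** Assume Conditions 1–3. Suppose that for all $m\in\mathcal O$ we have $\sigma_m>0$ and $P_m-u_mu_m^T$ does not depend on $m$. Then the tail area interval has limiting coverage at least $1-\alpha$, for every $\alpha\in(0,1)$.

*Proof.* See A.11.

The assumption says that fixing $\mu$ at its true value reduces all correct models, to first order, to one submodel. An example is a list of one-parameter dose-response shapes when the dose has no effect. The number of models and their correlations are arbitrary. The lists used for the lower bound in Theorem 1 are of this kind once the null model, whose weight is negligible there, is removed.

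## 5 Concluding remarks

Under fixed parameters, Akaike weights give protection against any amount of overfitting, and no higher power of them does. The protection is polynomial in the critical value, with exponent 2 for the standard error of Buckland et al. and 3 for that of Burnham and Anderson. These results are pointwise in $\theta_0$, so they do not remove the known losses under local misspecification.

We have not closed the factor $\sqrt{\log z}$ in Theorem 1 or the gaps in Table 1. We also do not know the exponents when the candidates must be nested or must be all subsets, or whether Theorem 6 holds for every candidate set.

## Appendix A Proof of Lemmas and Theorems

### A.1 Proof of Lemma 1

By Conditions 1 and 2, $n\hat w_m\to_p0$ for $m\in\mathcal U$, so these models do not affect the limit. The joint convergence follows from the delta method and the continuous mapping theorem. Condition 3 gives $\mathrm{se}_p>0$.

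On $\{\bar X>0\}$, the function $\bar X-z\,\mathrm{se}_p$ agrees with a real-analytic function on $\mathbb R^q$ that is negative at the origin. Hence $P(\Lambda_p=z)=0$. Since $\Lambda_p$ is odd, also $P(\Lambda_p=-z)=0$. ∎

### A.2 Proof of Lemma 2

For $\sigma_m>0$ let
$$
f_m(s,x)=\frac{e^{-k_m}}{\sqrt{2\pi}\,\sigma_m}\exp\Big\{\frac{|P_mx|^2}2-\frac{(s-a^TP_mx)^2}{2\sigma_m^2}\Big\}.
$$
Then $W(x)\pi(s)=\sum_{\sigma_m>0}f_m(s,x)$ and $f_m(-s,-x)=f_m(s,x)$. The Hessian of $\log f_m$ in $x$ is $P_m-u_mu_m^T\ge0$. Sums and integrals of log-convex functions are log-convex. Therefore
$$
N(x)=W(x)\int\rho\,d\Pi=\sum_{\sigma_m>0}\int f_m(s,x)\rho(s)\,ds+\rho(0)\sum_{\sigma_m=0}e^{|P_mx|^2/2-k_m}
$$
is even and log-convex. On the other hand,
$$
f_m(s,x)e^{-|x|^2/2}\propto\exp\Big\{-\frac{|(I-P_m)x|^2}2-\frac{(s-a^TP_mx)^2}{2\sigma_m^2}\Big\}
$$
is log-concave in $(s,x)$. So $f_m(s,x)e^{-|x|^2/2}/N(x)$ is even and log-concave in $(s,x)$.

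By Prékopa's theorem, integrating out $x$ preserves log-concavity. Thus $E\{f_m(s,Z)/N(Z)\}$ is a finite, even, log-concave function of $s$, and so is nonincreasing on $(0,\infty)$. Summing over $m$ completes the proof. ∎

### A.3 Proof of Lemma 3

The function $w_m(x)e^{-|x|^2/2}$ is proportional to $e^{-\psi_m}$, where $\psi_m=|(I-P_m)x|^2/2+\log W$ is even. Differentiation gives
$$
\nabla\log W=\sum_lw_lP_lx,\qquad \Omega=\sum_lw_lP_l+\mathrm{cov}_w(P_lx), \tag{3}
$$
where the covariance is over $l$ drawn from the weights. Hence $\nabla^2\psi_m=I-P_m+\Omega$ is positive definite and at least $\Omega$.

The Brascamp–Lieb inequality states that, under the density proportional to $e^{-\psi_m}$, the variance of $G$ is at most the mean of $\nabla G^T(\nabla^2\psi_m)^{-1}\nabla G$. This quadratic form is at most $\Gamma$. The mean of $G$ is zero because $G$ is odd. So $E(w_mG^2)\le E(w_m\Gamma)$, and we sum over $m$. ∎

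### A.4 Proof of Lemma 4

Let $K\to\infty$ and $\tau=\sqrt{2\log K}/b$. Take the $JK$ regressors $x_j+\tau e_{ji}$, $j\le J$, $i\le K$, where the $e_{ji}$ are orthonormal and orthogonal to every $x_j$. They are linearly independent and have a common length $1/\sigma$, with $\sigma\to0$. The focus is the sum of all coefficients, and the candidates are the one-regressor models.

Let $Z_{ji}$ be the normal coordinate along $e_{ji}$. By the formula for $f_m$, the density of $\Pi$ is proportional to
$$
L_K(s)=\frac1J\sum_je^{s\,x_j^TZ-s^2|x_j|^2/2}\,\ell_j(s),\qquad \ell_j(s)=\frac1K\sum_ie^{s\tau Z_{ji}-s^2\tau^2/2}.
$$
The first factor in each term has mean one and is independent of the $Z_{ji}$.

For $|s|<b$, choose $r\in(1,2]$ with $rs^2<b^2$. The inequality of von Bahr and Esseen (1965) states that $E|\sum\xi_i|^r\le2\sum E|\xi_i|^r$ for independent centred $\xi_i$. It gives
$$
E|\ell_j(s)-1|^r\le 8K^{(r-1)(rs^2/b^2-1)}\to0 .
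$$
Also $E|\ell_j(s)-1|\le2$ for all $s$.

For $|s|>b$, use the event $A=\{\max|Z_{ji}|\le\tau b\}$. Its probability tends to one, and $E\{\ell_j(s)1_A\}\le\Phi\{\tau(b-|s|)\}$. Dominated convergence now yields
$$
\int(1+s^2)\,\big|L_K(s)-L(s)1\{|s|\le b\}\big|\,ds\to_p0 .
$$
By (1) and Minkowski's inequality, $\mathrm{se}_p$ differs from $(\int|s-\bar X|^pd\Pi)^{1/p}$ by at most $\sigma$. Hence $\Lambda_p\to_p\Lambda_p[L]$, which proves the lemma.

The null model may be added to the list without changing this limit. The odds against it are $JK(e\sigma\sqrt{2\pi})^{-1}\int L_K\to_p\infty$. ∎

### A.5 Proof of Lemma 5

For $\varepsilon\in\{-1,1\}^N$ let
$$
x(\varepsilon)=\big((2N)^{-1/2}\varepsilon\otimes\varepsilon,\ h^{1/2}N^{-1/4}\varepsilon\big).
$$
These $2^N$ vectors have equal length. Let $L_N(s)=\sum_kc_{N,k}s^k$ be the corresponding function (2), and write $L_\infty(s)=\sum_kc_{\infty,k}s^k$.

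Take independent uniform $\varepsilon^1,\ldots,\varepsilon^r$ and put $R_{ij}=(\varepsilon^i)^T\varepsilon^j/\sqrt N$. Then $x(\varepsilon^i)^Tx(\varepsilon^j)=R_{ij}^2/2+hR_{ij}$, so
$$
E\prod_{i\le r}L_N(s_i)=E\exp\Big\{\sum_{i<j}s_is_j(R_{ij}^2/2+hR_{ij})\Big\}. \tag{4}
$$
The mixed moments of the $c_{N,k}$ are the Taylor coefficients of (4). These are expectations of fixed polynomials in the $R_{ij}$.

The vector $(R_{ij})_{i<j}$ is a normalized sum of bounded independent and identically distributed vectors with mean zero and identity covariance. So it converges to a standard normal vector together with all its moments. For standard normal $R$ we have $Ee^{t(R^2/2+hR)}=e^{v(t)}$. Hence the Taylor coefficients of (4) converge to those of
$$
\exp\Big\{\sum_{i<j}v(s_is_j)\Big\}=E\prod_{i\le r}L_\infty(s_i).
$$
That is, all mixed moments of the $c_{N,k}$ converge to those of the $c_{\infty,k}$.

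Since $L_N(0)=1$, the first $k$ Taylor coefficients of $\log L_N$ are fixed polynomials in $c_{N,1},\ldots,c_{N,k}$, and conversely. The coefficients of $\log L_\infty$ are jointly normal, and so are determined by their moments. It follows that $(c_{N,1},\ldots,c_{N,k})\to_d(c_{\infty,1},\ldots,c_{\infty,k})$ for each $k$.

It remains to bound the tails of the series. Fix $t\in(b^2,1)$. Write $e^{tR^2/2}=E_\xi e^{\sqrt t\,\xi R}$ with $\xi\sim N(0,1)$, and use $Ee^{uR_{12}}\le e^{u^2/2}$. Then (4) with $r=2$ gives
$$
\sum_kt^kEc_{N,k}^2=Ee^{t(R_{12}^2/2+hR_{12})}\le e^{v(t)} .
$$
For $N=\infty$ the sum equals $e^{v(t)}$. Thus $E\sum_{k>k_0}|c_{N,k}|b^k\to0$ as $k_0\to\infty$, uniformly in $N\le\infty$. ∎

### A.6 Proof of Theorem 1

**Upper bound.** We may assume $z\ge60$. Let $\Pi^*$ be the law of $|s|$ under $\Pi$, and let $X=|\bar X|$. On $\{|\Lambda_p|>z\}$, (1) and Markov's inequality give
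$$
\Pi^*\{t:|t-X|\ge uX\}\le(uz)^{-p},\qquad u>0. \tag{5}
$$
So $\Pi^*$ has a narrow peak away from zero. We show that Lemma 2 makes such a peak rare.

Put $\eta=(3/z)^p$. For $i\in\mathbb Z$ define
$$
r_i=\Pi^*(2^{i-1},2^i],\qquad B_i=\eta+1-r_{i+1}-r_{i+2}.
$$
Fix $i$, and let $\ell=2^i$ and $\omega=24\ell/z$. For $j\ge0$ define
$$
I_j=(\ell+j\omega,\ \ell+(j+1)\omega],\qquad \pi_j=\Pi^*(I_j),\qquad A_j=B_i+\eta\pi_j .
$$
Both $A_j$ and $B_i$ have the form $\int\rho\,d\Pi$ with $\rho$ as in Lemma 2. That lemma therefore gives
$$
E\Big(\frac{A_{j+1}}{A_j}-1\Big)=\eta\,E\frac{\pi_{j+1}-\pi_j}{A_j}\le0,\qquad E\frac{\pi_0}{B_i}\le\frac{\omega}{\ell/2}\,E\frac{r_i}{B_i}.
$$
Let $\psi(u)=u-1-\log u\ge0$. The logarithms telescope, and $\log(A_0/A_j)\le\eta\pi_0/B_i$ for every $j$. Hence
$$
E\sum_{j\ge0}\psi(A_{j+1}/A_j)\le\frac{48\eta}{z}\,E\frac{r_i}{B_i}. \tag{6}
$$

Now consider the event $\mathcal E_i=\{|\Lambda_p|>z,\ 3\ell/2<X\le3\ell\}$. Points outside $(\ell,4\ell]$ are at distance at least $X/3$ from $X$. So (5) gives $B_i\le2\eta$, and $A_j\le3\eta$ for all $j$.

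By (5) again, the interval $(X-4X/z,\ X+4X/z)$ has mass at least $3/4$. Its length is at most $\omega$. Its left end exceeds $\ell+\omega$ because $z\ge60$. It therefore lies in $I_j\cup I_{j+1}$ for some $j\ge1$, and for this $j$,
$$
(\pi_j-\pi_{j-1})+(\pi_{j+1}-\pi_{j+2})\ge1/2 .
$$
Taylor's formula gives $\psi(A'/A)\ge(A'-A)^2/\{2\max(A,A')^2\}$. So on $\mathcal E_i$,
$$
\sum_j\psi(A_{j+1}/A_j)\ge\frac1{18}\sum_j(\pi_{j+1}-\pi_j)^2\ge\frac1{144}. \tag{7}
$$

Finally, we always have $\sum_ir_i/B_i\le4$. Indeed, every term is at most one. The inequality $B_i<1/2$ requires $r_{i+1}+r_{i+2}>1/2$, which holds for at most two indices. The remaining terms sum to at most two. Combining this with (6) and (7),
$$
P(|\Lambda_p|>z)=\sum_iP(\mathcal E_i)\le144\cdot48\cdot4\cdot3^p\,z^{-p-1}.
$$

**Lower bound.** The map $L\mapsto\Lambda_p[L]$ is continuous at positive continuous functions. So Lemmas 4 and 5 give
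$$
e_p(z)\ge P(\Lambda_p[L_\infty]>z) \tag{8}
$$
for every $h\ge0$ and $b\in(0,1)$. We choose $h$ and $b$ so that $L_\infty$ concentrates at the endpoint $b$ with the required probability.

Let $\delta>0$ be small, and set
$$
\kappa=\log(1/\delta),\qquad \epsilon=\delta/\sqrt\kappa,\qquad b^2=1-\delta,\qquad V=2(p+1)\log(1/\epsilon).
$$
Then $4\kappa\le V\le7\kappa$. Choose $h$ so that $v(b^2)=V$. This means that
$$
H:=h^2b^4/(2\delta)=V-\kappa/2\in[7V/8,\ V].
$$
The process $G$ has covariance $v(ss')$. Therefore $G^\perp(s)=G(s)-v(bs)G(b)/V$ is independent of $G(b)\sim N(0,V)$. Define
$$
D(s)=V-v(bs),\qquad d^2(s)=\mathrm{var}\{G(s)-G(b)\},\qquad \tilde L(s)=\exp\{G^\perp(s)-d^2(s)/2\}.
$$
Here $0\le D\le2V$, since all $v_k\ge0$. Direct calculation gives
$$
\frac{L_\infty(s)}{L_\infty(b)}=\tilde L(s)\exp\Big[-\frac{D(s)}V\{G(b)-V\}\Big],\qquad E\tilde L(s)=\exp\Big\{-\frac{D^2(s)}{2V}\Big\}. \tag{9}
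$$
The event $\mathcal E=\{V\le G(b)\le V+1\}$ is independent of $\tilde L$, and
$$
P(\mathcal E)\ge cV^{-1/2}e^{-V/2}=cV^{-1/2}\epsilon^{p+1}. \tag{10}
$$
On $\mathcal E$, the factor multiplying $\tilde L(s)$ in (9) lies in $[e^{-2},1]$.

We next show that
$$
E\int_{-b}^b(b-s)^p\tilde L(s)\,ds\le C\epsilon^{p+1}. \tag{11}
$$
Substitute $b-s=\delta y/b$, so that $0\le y\le2/\delta$ and $1-bs=\delta(1+y)$. Then
$$
v(bs)\le\frac12\log\frac1{\delta(1+y)}+\frac H{1+y},\qquad D(s)\ge\frac{Hy}{1+y}.
$$
The second bound gives $D^2/(2V)\ge V\min(y,1)^2/11$. Hence
$$
\int_0^\kappa y^pe^{-D^2/(2V)}\,dy\le CV^{-(p+1)/2}+\kappa^{p+1}e^{-V/11}\le C\kappa^{-(p+1)/2}.
$$
For $y\ge\kappa$ we use $D^2/(2V)\ge V/2-v(bs)$. With the first bound, this gives $e^{-D^2/(2V)}\le C\epsilon^{p+1}(\delta y)^{-1/2}$. So the integral over $y\ge\kappa$ is at most $C\epsilon^{p+1}\delta^{-p-1}=C\kappa^{-(p+1)/2}$. Multiplying by $(\delta/b)^{p+1}$ proves (11).

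For $b-\epsilon\le s\le b$,
$$
d^2(s)=\sum_kv_k(b^k-s^k)^2\le\epsilon^2\{v'(b^2)+b^2v''(b^2)\}\le C\epsilon^2V/\delta^2\le C.
$$
The centred normal variable $\int_{b-\epsilon}^bG^\perp$ is nonnegative with probability at least $1/2$. In that case Jensen's inequality gives $\int_{-b}^b\tilde L\ge c\epsilon$. By (11) and Markov's inequality, with probability at least $1/4$,
$$
\int_{-b}^b(b-s)^p\tilde L\,ds\le C\epsilon^p\int_{-b}^b\tilde L\,ds .
$$
If $\mathcal E$ also occurs, the same inequality holds for $L_\infty$ with a larger $C$. The density proportional to $L_\infty$ then has mean at least $b-C\epsilon$ and $p$th absolute central moment at most $C\epsilon^p$. So $\Lambda_p[L_\infty]>c_0/\epsilon$ for an absolute constant $c_0>0$.

For large $z$, choose $\delta$ so that $\epsilon=c_0/z$. Then (8) and (10) give $e_p(z)\ge cz^{-p-1}(\log z)^{-1/2}$. Since $e_p$ is nonincreasing, decreasing $c$ extends this to all $z\ge2$. ∎

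### A.7 Proof of Theorem 2

Lemma 1 holds for every $\lambda>0$, with $w_m\propto\exp\{\lambda(|P_mZ|^2/2-k_m)\}$.

Let $\lambda\le1$. These are the weights of Section 3 evaluated at $x=\sqrt\lambda Z$, with $k_m$ replaced by $\lambda k_m$. The density of $\sqrt\lambda Z$ is $e^{-|x|^2/2}$ times an even log-concave function. So Lemma 2, and hence the upper bound in A.6, apply to the statistic $\Lambda_p'$ computed entirely from $x=\sqrt\lambda Z$. Since $|\Lambda'_p|\ge\sqrt\lambda\,|\Lambda_p|$, the first claim follows.

Let $\lambda>1$. Choose $\rho\in(0,1)$ with $\lambda'=\lambda(1-\rho^2)>1$. Take $K$ one-regressor models with unit regressors $\rho e_0+\sqrt{1-\rho^2}\,e_i$, and let the focus be the sum of the coefficients. Then
$$
\sigma_i=1,\qquad X_i=\sqrt{1-\rho^2}\,(Z_i+t),\qquad w_i\propto e^{\lambda'(Z_i+t)^2/2},
$$
where $t=\rho Z_0/\sqrt{1-\rho^2}$. Condition on $t$, and assume $t>0$ by symmetry.

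Let $K\to\infty$ and $\tau=\sqrt{2\log K}$. With probability tending to one, $|Z_i|\le\tau$ for all $i\ge1$. Also $\max_iZ_i=\tau+o_p(1)$. So the largest unnormalized weight is $\exp\{g(\tau)+o_p(\tau)\}$, where
$$
g(u)=\lambda'(u+t)^2/2+(\tau^2-u^2)/2 .
$$
The expected sum of the unnormalized weights with $-\tau\le Z_i\le\tau-1$ is at most $\int_{-\tau}^{\tau-1}e^{g(u)}du$. The function $g$ is convex, and
$$
g(-\tau)=g(\tau)-2\lambda't\tau,\qquad g(\tau-1)=g(\tau)-(\lambda'-1)\tau+O(1).
$$
So these models have total normalized weight $O_p(e^{-c'\tau})$ for some $c'=c'(t,\lambda')>0$. All other $Z_i$ lie in $(\tau-1,\tau]$. Hence $\bar X\to_p\infty$ while $\mathrm{se}_p=O_p(1)$, and $P(|\Lambda_p|>z)\to1$. ∎

### A.8 Proof of Theorem 3

By (3), $\bar X=a^T\nabla\log W$ is odd, $\nabla\bar X=\Omega a$, and $\mathrm{se}_2^2=a^T\Omega a$. By the Cauchy–Schwarz inequality, Lemma 3 applies with $G=\bar X$ and $\Gamma=\mathrm{se}_2^2$. This gives the first inequality. Gaussian integration by parts then gives
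$$
E\,\mathrm{se}_2^2=E(a^T\nabla\bar X)=E(\bar X\,a^TZ)\le|a|\,(E\bar X^2)^{1/2}\le|a|\,(E\,\mathrm{se}_2^2)^{1/2}, \tag{12}
$$
which is the second. ∎

### A.9 Proof of the upper bounds in Theorems 4 and 5

The distribution $Q_x=\sum_mw_mN(P_mx,P_m)$ has density $e^{\xi^Tx}/W(x)$ with respect to $\nu(d\xi)=\sum_me^{-k_m}N(0,P_m)$. Under $Q_x$, the variable $s=a^T\xi$ has law $\Pi$. Let $\varphi_x$ be the square root of this density, a unit vector in $L^2(\nu)$. Let $d(x,x')$ be the angle between $\varphi_x$ and $\varphi_{x'}$. This is a pseudometric with $d(-x,-x')=d(x,x')$, and
$$
\cos d(x,x')=\frac{W\{(x+x')/2\}}{\sqrt{W(x)W(x')}},\qquad d(x,x+h)=\tfrac12(h^T\Omega h)^{1/2}+o(|h|).
$$

Let $A=\{x:\Lambda_p>z\}$, an open set that we may assume nonempty. Take $x\in A$ and $x'\in-A$, and use primes for quantities at $x'$. We bound $d=d(x,x')$ from below.

For $p=2$, the vector $(s-\bar X)\varphi_x$ is orthogonal to $\varphi_x$ and has norm $\mathrm{se}_2$. Therefore
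$$
(\bar X-\bar X')\cos d=\langle\varphi_x,(s-\bar X')\varphi_{x'}\rangle-\langle(s-\bar X)\varphi_x,\varphi_{x'}\rangle\le(\mathrm{se}_2+\mathrm{se}_2')\sin d .
$$
This is the Hellinger bound of Nishiyama (2020). It gives $d\ge\vartheta:=\arctan z$.

For $p=1$, we have $\bar X\,Q_x(s\le0)\le\int(\bar X-s)_+d\Pi\le\mathrm{se}_1/2$ by (1). So $Q_x(s\le0)\le r:=1/(2z)\le1/2$, and likewise $Q_{x'}(s>0)\le r$. Applying Cauchy–Schwarz on each of these two sets gives $\cos d\le2\sqrt{r(1-r)}$. That is, $d\ge\vartheta:=\arcsin(1-1/z)$.

In both cases let
$$
g(x)=\min\{d(x,-A),\vartheta\}-\min\{d(x,A),\vartheta\}.
$$
This function is odd and locally Lipschitz, and equals $\pm\vartheta$ on $\pm A$. It satisfies $(h^T\nabla g)^2\le h^T\Omega h$ almost everywhere. Apply Lemma 3 with $G=\sinh g$ and $\Gamma=\cosh^2g\cdot1\{|\Lambda_p|\le z\}$. Since $\cosh^2-\sinh^2=1$, we obtain
$$
\sinh^2\vartheta\ P(|\Lambda_p|>z)\le P(|\Lambda_p|\le z).
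$$
Hence $P(|\Lambda_p|>z)\le\cosh^{-2}\vartheta$. ∎

### A.10 Proof of the lower bounds in Theorems 4 and 5

**Theorem 4.** We first construct an all-subsets problem in which the variation between models dominates the variation within them. Write
$$
A=E\sum_mw_m\sigma_m^2,\qquad B=E\sum_mw_m(X_m-\bar X)^2 .
$$
In $\mathbb R^r$ take $a=e_r$ and the regressors $e_1,\ldots,e_{r-1}$ and $e_r+K(e_1+\cdots+e_{r-1})$.

As $K\to\infty$, the projector of each proper subset converges to a projector onto a subspace of $e_r^\perp$. For each of the $r$ subsets of size $r-1$, that subspace is all of $e_r^\perp$. In the limit, therefore, only the full model has $\sigma_m\ne0$. Its weight is
$$
w=\frac{\zeta e^{Z_r^2/2}}{1+\zeta e^{Z_r^2/2}},
$$
where $\zeta$ is independent of $Z_r$ and $0<\zeta\le1/r$. By dominated convergence and (12), $A\to Ew$ and $A+B\to E(wZ_r^2)$.

For nonrandom $\zeta\downarrow0$, the function $w(t)\phi(t)/\zeta$ increases to the constant $\phi(0)$. So the density proportional to $w\phi$ puts vanishing mass on every bounded set, and $E(wZ_r^2\mid\zeta)/E(w\mid\zeta)\to\infty$. Taking $r$ large and then $K$ large makes $A/B$ as small as we wish. Call such a problem a block.

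Now take $J$ orthogonal copies of a block, with focus vectors $a_1,\ldots,a_J$, and one further orthogonal unit vector $e_0$. Put $\varrho=(AB)^{-1/2}$ and $\epsilon^2=\varrho/J$. Replace each regressor $v$ of block $i$ by $v+\epsilon(a_i^Tv)e_0$. The focus vector is $e_0$, and the candidates are all subsets $m=(m_1,\ldots,m_J)$. In terms of the original block quantities, let
$$
Y_m=\epsilon\sum_iX_{i,m_i},\qquad \Sigma_m=\epsilon^2\sum_i\sigma_{m_i}^2\le\varrho .
$$
We have added one observation $Z_0$ to a least squares problem. By the updating formulas, model $m$ now has
$$
X_m=\frac{Y_m+\Sigma_mZ_0}{1+\Sigma_m},\qquad \sigma_m^2=\frac{\Sigma_m}{1+\Sigma_m},\qquad w_m\propto\exp\Big\{-\frac{(Z_0-Y_m)^2}{2(1+\Sigma_m)}\Big\}\prod_iw_{i,m_i}. \tag{13}
$$

Let $J\to\infty$, and put $\bar Y=\epsilon\sum_i\bar X_i$. Given the data, draw $m$ from the product weights $\prod_iw_{i,m_i}$. By the strong law and Lyapunov's theorem, the conditional law of $(Y_m-\bar Y,\Sigma_m)$ converges almost surely to $N(0,\varrho B)\otimes\delta_{\varrho A}$. Also $\bar Y$ converges in distribution to a centred normal variable $Y_0$ independent of $Z_0$. By Theorem 3, its variance is at most $\varrho(A+B)$.

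The exponential factor in (13) makes all integrands in $\Lambda_1$ bounded and continuous. So $\Lambda_1$ converges in distribution to the statistic obtained from (13) by setting $\Sigma_m=\varrho A$ and replacing the product weights by $Y\sim N(Y_0,\varrho B)$.

Finally let $A/B\to0$. Then $\varrho A\to0$, $\varrho B\to\infty$ and $Y_0/(\varrho B)\to_p0$. The weighted law of $X_m$ is normal, with mean tending to $Z_0$ and variance tending to one, while $\sigma_m\to0$. So $\mathrm{se}_1\to\sqrt{2/\pi}$ and $\Lambda_1\to Z_0\sqrt{\pi/2}$, which gives the bound.

**Theorem 5.** Use Lemma 4 with $J=1$, $x_1=1$ and $b=3.4$. The density is that of $N(Z,1)$ truncated to $[-3.4,3.4]$. At $Z=1.88$, the truncated normal formulas give a mean above $1.745$ and a standard deviation below $0.883$. Their ratio exceeds $1.97$.

The mean increases with $Z$. Ellis et al. (1976) proved that the density proportional to $e^{ts-\psi(s)}$ has nonpositive third cumulant when $t\ge0$, $\psi$ is even and $\psi'$ is convex on $[0,\infty)$. Take $\psi(s)=s^2/2+(s/b)^{2k}$ and let $k\to\infty$. This shows that the variance is nonincreasing in $Z\ge0$. By symmetry, $e_2(1.96)\ge2\Phi(-1.88)>0.06$. ∎

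### A.11 Proof of Theorem 6

Let $T_m=u_m^TZ$. The averaged tail area at $\mu(\theta_0)$ converges in distribution to $U=\sum_mw_m\Phi(T_m)$. Changing $Z$ to $-Z$ changes $U$ to $1-U$. So it suffices to show that $F(u)=P(U\le u)\le u$ for $u<1/2$. We combine a ground state inequality with Bochner's identity, a device related to the weighted inequalities of Arnaudon et al. (2018).

By assumption, $w_m\propto1/\phi(T_m)$. Thus $U=W_+/W_0$, where
$$
W_0=\sum_m1/\phi(T_m),\qquad W_+=\sum_m\Phi(T_m)/\phi(T_m).
$$
Let $\mathcal L=\Delta-x^T\nabla$. Both $1/\phi$ and $\Phi/\phi$ solve $k''-tk'=k$. Hence $\mathcal LW_0=W_0$ and $\mathcal LW_+=W_+$, and so $W_0\mathcal LU+2\nabla W_0^T\nabla U=0$.

Let $\eta$ be smooth and concave on $[0,1]$, positive on $(0,1)$ and symmetric about $1/2$. Then $H=W_0\,\eta(U)$ satisfies
$$
\mathcal LH/H=1+|\nabla U|^2\,\eta''(U)/\eta(U).
$$
For smooth compactly supported $\chi$, integration by parts gives
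$$
E|\nabla\chi|^2+E(\chi^2\mathcal LH/H)=E\{H^2|\nabla(\chi/H)|^2\}\ge0 .
$$
Therefore
$$
E\Big\{\frac{-\eta''(U)}{\eta(U)}\,|\nabla U|^2\chi^2\Big\}\le E|\nabla\chi|^2+E\chi^2. \tag{14}
$$
By density and Fatou's lemma, (14) holds whenever its right side is finite.

The function $g=\eta'(U)$ is bounded and odd, and its gradient has linear growth. Solve $-\mathcal L\varphi=g$ by Hermite expansion. The same expansion gives
$$
Eg^2=E(\nabla g^T\nabla\varphi)=\sum_i\{E|\nabla\partial_i\varphi|^2+E(\partial_i\varphi)^2\}.
$$
Apply Cauchy–Schwarz to the middle expression, and then (14) to each $\chi=\partial_i\varphi$. This yields $(Eg^2)^2\le E\{-\eta(U)\eta''(U)\}\,Eg^2$, that is,
$$
E\,\eta'(U)^2\le-E\{\eta(U)\eta''(U)\}. \tag{15}
$$

Fix $0<u<u'<1/2$. Choose $\eta$ with $\eta(0)=0$, $\eta'=1$ on $[0,u]$ and $\eta'=0$ on $[u',1/2]$. Then $\eta\le u'$, and $\sup|\eta''|$ can be made arbitrarily close to $1/(u'-u)$. By symmetry, (15) gives
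$$
F(u)\le\frac{u'}{u'-u}\{F(u')-F(u)\},\qquad\text{so}\qquad F(u')\ge(2-u/u')F(u).
$$
Iterating along a geometric partition of $[u,u']$ and refining it gives $F(u')\ge(u'/u)F(u)$. By symmetry $F(u')\le1/2$. Letting $u'\uparrow1/2$ proves $F(u)\le u$. ∎
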